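# How Far the Short-Term Perspective Can Speed Up Pursuit Learning: Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pursuit automaton moves its action probabilities toward the action with the best running estimate. Oommen and Agache proposed that it should also consult the latest responses of the environment, and found by simulation that consulting one response helps. We determine how much this idea can gain. We consider all label-symmetric, locally Lipschitz pursuit schemes whose step is a nonnegative function of the probability vector, the leading action, and the last $k$ actions and responses. The cost of a scheme is its mean convergence time divided by $\ln(1/\delta)$, where $\delta$ is its error probability, in the limit of small steps. In a stationary environment with $r$ actions and two largest reward probabilities $a>b$, the cost is at least $r(b/a)^k/D(b,a)$, where $D$ is the Kullback–Leibler divergence. For fixed $0<b<a<1$ and $r\to\infty$, and allowing schemes tuned to the environment, this is tight up to a constant factor when $k=o(\ln r)$. When $k\sim\kappa\ln r$ with $\kappa<1/D(a,b)$, the optimal cost is $r^{\gamma(\kappa)+o(1)}$ for an explicit $\gamma(\kappa)>0$. When $\kappa>1/D(a,b)$, it tends to $1/D(a,b)$. If the inferior actions are equally good, no label-symmetric learning algorithm improves on this last limit.**

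***Index Terms*—Error exponents, estimator algorithms, learning automata, lower bounds, pursuit algorithms.**

## I. Introduction

A learning automaton (LA) repeatedly selects one of $r$ actions and is rewarded or penalized at random. Its task is to settle on the action that is most often rewarded. Smaller learning steps make it more reliable but slower, so two automata must be compared at the same accuracy.

Estimator algorithms improve this tradeoff by recording the reward frequency of every action. The pursuit algorithm of Thathachar and Sastry [1] shifts probability, at every iteration, toward the action whose frequency is highest. Oommen and Lanctôt [2] discretized this rule and applied it only after rewards.

Oommen and Agache [3] separated these two changes and compared the four resulting schemes. They called the estimates the *long-term perspective* of the environment and the latest responses its *short-term perspective*, and they argued that an automaton should use both. Their simulations favored the reward–inaction schemes, and they left a formal analysis open. The two perspectives were later combined in other estimator algorithms [4].

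The subsequent theory of pursuit has concentrated on guarantees for individual schemes. Rajaraman and Sastry [5] gave finite-time bounds. Martin and Tilak [6] found a gap in the earlier $\varepsilon$-optimality proofs and closed it for decreasing steps. Zhang *et al.* gave a corrected proof [7] and a finite-time analysis [8] for the discretized scheme. These results do not limit what a better pursuit scheme could achieve.

Lower bounds are known for unrestricted algorithms, in sequential design and best-arm identification [9], [10]. Large-deviation analyses of adaptive sampling are also available [11]. However, when the two best reward probabilities are known, an unrestricted algorithm pays for the number of actions only through an additive term, and not in the coefficient of $\ln(1/\delta)$ [12]. General bounds therefore cannot give a coefficient that grows with $r$ for a scheme tuned to its environment, as the schemes in [3] are.

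### A. Contribution of this Paper

We study the family suggested by [3]. The estimates decide where the probability vector moves, and the last $k$ actions and responses help to decide how far. We call $k$ the *depth*. The reward–penalty schemes have depth 0, and the reward–inaction schemes have depth 1.

We prove lower bounds for every scheme in this family (Definition 1) and construct schemes that match them. Fix the two largest reward probabilities $a>b$, let the step size tend to zero, and then let $r$ grow. There are three regimes.

1. Up to depth $\ln r/\ln(1/b)$, the optimal cost is $r^{1+o(1)}(b/a)^k$. It is attained by requiring $k$ consecutive rewards.
2. From there up to depth $\ln r/D(a,b)$, the cost is an explicit power of $r$. It is attained by requiring a reward frequency *higher* than that of the best action.
3. Once the depth exceeds $\ln r/D(a,b)$ by any fixed factor, the cost tends to $1/D(a,b)$.

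When the inferior actions are equally good, we also obtain the exact leading constant for $k=o(\ln r)$. In that case the best use of the single most recent response gains a factor tending to $a/b$.

Several ingredients have precedents. Rules based on the last few responses go back to Robbins [13], and a floor on the pursuit probabilities was used by Thierens [14]. The change-of-measure inequality is standard [10]. The curve in the second regime is Hoeffding's tradeoff between two testing errors [15]. Windows whose length is a logarithm divided by a divergence appear in change detection [16]. To our knowledge, the bounds for pursuit schemes and the three regimes are new.

## II. Pursuit Algorithms

### A. The Existing Schemes

Action $\alpha_i$ is rewarded with probability $d_i\in(0,1)$, independently of the past. We number the actions so that
$$a=d_1>b=d_2\ge d_3\ge\dots\ge d_r .$$
The environment is *flat* if $d_2=\dots=d_r$. We write
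$$D(x,x')=x\ln\frac{x}{x'}+(1-x)\ln\frac{1-x}{1-x'},\qquad J(x,x')=1-e^{-D(x,x')}.$$

Each action is first sampled a fixed positive number of times, and $\mathbf P(0)$ is uniform. Let $Z_i(t)$ and $W_i(t)$ count the choices and rewards of $\alpha_i$ before time $t$. The *leader* $m(t)$ maximizes $\hat d_i(t)=W_i(t)/Z_i(t)$, with ties broken uniformly at random. The history $\mathcal F_t$ determines these quantities and $\mathbf P(t)$.

At time $t$ an action is drawn from $\mathbf P(t)$. The action and its response form a *record*. The continuous schemes of [3] multiply each nonleading probability by $1-\lambda$. The discretized schemes subtract a fixed step, which we also call $\lambda$, stopping at zero. The leader receives what is removed. The schemes $\mathrm{CP_{RP}}$ and $\mathrm{DP_{RP}}$ always update, while $\mathrm{CP_{RI}}$ and $\mathrm{DP_{RI}}$ update only after a reward.

### B. Pursuit Schemes of Depth $k$

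The *window* $w(t)$ consists of the records at times $t-k+1,\dots,t$. No update is made until a full window exists. For $k=0$, one empty window is associated with each time.

*Definition 1:* A pursuit scheme of depth $k$ has a convergence threshold $T\in(1/2,1)$ and the updating rule
$$\begin{aligned}
p_m(t+1)&=p_m(t)+\lambda\, g(\mathbf P(t),m,w(t)),\\
p_j(t+1)&=p_j(t)-\lambda\, g(\mathbf P(t),m,w(t))\,q_j(\mathbf P(t),m),\quad j\ne m,
\end{aligned}\tag{1}$$
where $m=m(t)$. We require the following.

1. $g\ge0$, $q_j\ge0$ and $\sum_{j\neq m}q_j=1$. For every $\mathbf P$ and $m$, some window gives $g>0$.
2. The functions $g$ and $q_j$ do not depend on $\lambda$. They are locally Lipschitz in $\mathbf P$ on the interior of the simplex.
3. The rule commutes with every relabeling of the actions.

On each compact subset of the interior, (1) must hold for all sufficiently small $\lambda$. Near the boundary the rule may be modified, for example by clipping.

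The continuous schemes have $g=1-p_m$ and $q_j=p_j/(1-p_m)$. The discretized schemes have $g=r-1$ and $q_j=1/(r-1)$. In the reward–inaction versions, $g$ is multiplied by the indicator of a reward.

Let $\tau$ be the first time at which some probability is at least $T$. Let $\delta$ be the probability that $\tau$ is finite and the corresponding action is not $\alpha_1$. The *speed* of the scheme is
$$R=\limsup_{\lambda\to0}\frac{\ln(1/\delta)}{E\tau},$$
and its *cost* is $1/R$. We write $R_k$ for the supremum of $R$ over all schemes of depth $k$ in the given environment.

In Sections II–IV, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$, with the scheme and environment fixed. They are uniform over the times and histories under consideration.

### C. Two Preliminary Results

*Lemma 1:* Let $z\in(0,1)$, $z\ne d_i$, and $u\ge0$. The probability that, for some $t$,
$$\sum_{s<t}p_i(s)\ge u\quad\text{and}\quad(\hat d_i(t)-z)(z-d_i)\ge0$$
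is at most $e^{-uJ(z,d_i)}$.

*Proof:* Put $\theta=\ln\frac{z(1-d_i)}{d_i(1-z)}$ and $J=J(z,d_i)$. A reward indicator $X$ of $\alpha_i$ satisfies $Ee^{\theta(X-z)}=1-J$. Since $(1-pJ)e^{pJ}\le1$, the process
$$\exp\Big(\theta\big(W_i(t)-zZ_i(t)\big)+J\sum_{s<t}p_i(s)\Big)$$
is a supermartingale with initial mean at most one. On the stated event it reaches $e^{uJ}$. The maximal inequality gives the result. ∎

Take $z=(a+b)/2$. If $m(t)\ne1$, then either $\hat d_1(t)\le z$, or $\hat d_j(t)\ge z$ for some $j\neq1$. Hence there is $c=c(a,b)>0$ such that, for every $\varphi>0$,
$$\Pr\big[\exists t\ge t_1:\ m(t)\ne1\text{ and }p_i(s)\ge\varphi\text{ for all }i\text{ and all }s<t\big]\le re^{-c\varphi t_1}.\tag{2}$$

*Lemma 2:* Let $\sigma$ be a bounded stopping time. Suppose that $|X_t|\le C$ for $t<\sigma+k$, and that $|E[X_{t+k}\mid\mathcal F_t]-1|\le\varepsilon$ on $\{t<\sigma\}$. Then
$$\Big|E\sum_{t<\sigma}X_t-E\sigma\Big|\le\varepsilon E\sigma+2kC.$$

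*Proof:* Replacing $X_t$ by $X_{t+k}$ changes the sum by at most $2kC$. Now condition the $t$th term on $\mathcal F_t$. ∎

## III. Lower Bounds

The argument has two stages. We first bound the duration of a typical run. We then construct a run in which a wrong action always leads and every useful window occurs often enough to carry it to the threshold.

For $0<y<1$, let
$$\mathbf P_y=\Big(y,\tfrac{1-y}{r-1},\dots,\tfrac{1-y}{r-1}\Big).$$
By symmetry, a run in which $\alpha_1$ always leads stays on this line. Let $\mu_y^{x,x'}$ be the law of independent records drawn with $\mathbf P_y$ in the environment $(x,x',d_3,\dots,d_r)$. The number of records will be clear from the context. Put $\mu_y=\mu_y^{a,b}$, and define
$$f(y,w)=g(\mathbf P_y,1,w),\qquad v(y)=\sum_w\mu_y(w)f(y,w),$$
$$\Psi(y)=\int_{1/r}^y\frac{du}{v(u)},\qquad S=\Psi(T).$$
The function $v$ is continuous and positive, so $0<S<\infty$.

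### A. The Duration of a Typical Run

*Lemma 3:* Every scheme satisfies $\liminf_{\lambda\to0}\lambda E\tau\ge S$.

*Proof:* Fix $M>0$ and put $t_1=\lceil\lambda^{-1/2}\rceil$. Let $\sigma$ be the minimum of $\tau$, $\lceil M/\lambda\rceil$, and the first $t\ge t_1$ with $m(t)\ne1$.

We claim that up to time $\sigma$, the vector $\mathbf P(t)$ stays within $O(\sqrt\lambda)$ of the segment $\{\mathbf P_y:1/r\le y\le T\}$. On the compact set where all coordinates are at least $\varphi=(1-T)/(2r)$, the functions $g$ and $q_j$ are bounded and Lipschitz. The first $t_1$ updates therefore move the vector by $O(\sqrt\lambda)$. After that, $p_1$ is nondecreasing and at most $T+O(\lambda)$. Symmetry and the Lipschitz condition give
$$|q_i(\mathbf P,1)-q_j(\mathbf P,1)|\le C|p_i-p_j|,\qquad i,j\ne1.$$
Thus each update multiplies $\max_{i,j\ne1}|p_i-p_j|$ by at most $1+O(\lambda)$. There are at most $\lceil M/\lambda\rceil$ updates. By induction, the vector stays in the compact set for small $\lambda$, and the claim holds.

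Put $X_t=f(p_1(t),w(t))/v(p_1(t))$, with $X_t=0$ before the first full window. For $t_1\le t<\sigma$, the increment of $\Psi(p_1(t))$ is $\lambda X_t+o(\lambda)$. On $\{t<\sigma\}$, the records in $w(t+k)$ are drawn with vectors within $o(1)$ of $\mathbf P_{p_1(t)}$. Hence $E[X_{t+k}\mid\mathcal F_t]=1+o(1)$. Lemma 2 yields
$$E\Psi(p_1(\sigma))=\lambda E\sigma+o(1)\le\lambda E\tau+o(1).$$

By (2) and Markov's inequality, $\Pr[\sigma<\tau]\le\lambda E\tau/M+o(1)$. By the claim, $\Psi(p_1(\sigma))\ge-o(1)$ always, and $\Psi(p_1(\sigma))\ge S$ when $\sigma=\tau$. It follows that
$$(1+S/M)\,\lambda E\tau\ge S-o(1).$$
Let $\lambda\to0$ and then $M\to\infty$. ∎

### B. The Probability of a Misleading Run

Given $z\in(0,1)$, define the *margins*
$$U_1=W_1-zZ_1,\qquad U_i=zZ_i-W_i\quad(i\ne1).$$
If all margins are positive, then $\alpha_1$ is the unique leader.

*Lemma 4:* Fix $\ell\ge\max(k,1)$, $z\in(0,1)$, and positive constants $A,c,K$. Suppose that for each $y\in[1/r,T]$ there is a law $\nu_y$ on blocks of $\ell$ records with the following properties.

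1. The sum of $f(y,w)$ over the windows contained in the block has mean at least $Av(y)$.
2. The block increases each margin by at least $c$ in expectation.
3. $\mathrm{KL}(\nu_y\,\|\,\mu_y^{b,a})\le K$.

Then $R\le K/A$.

*Proof:* Let $\Pr'$ refer to the environment $(b,a,d_3,\dots,d_r)$. By symmetry, $\delta\ge\Pr'[\text{convergence to }\alpha_1]$.

We define another law $Q$ on histories. Fix a large integer $n$. In the first $rn$ iterations the actions are chosen cyclically. During these iterations and the initial sampling, $\alpha_1$ is always rewarded and the other actions are always penalized. For small $\lambda$, this prefix has $\Pr'$-probability at least $e^{-C_n}$, with $C_n$ independent of $\lambda$.

After the prefix, blocks are drawn from $\nu_y$, where $y$ is the value of $p_1$ at the start of the block. We stop after the first block at whose end either $p_1\ge T$ or some margin is at most $\ell$. Let $N$ be the number of blocks. A record changes a margin by at most one, so $\alpha_1$ leads throughout and the vector stays on the line $\{\mathbf P_y\}$.

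Windows that straddle blocks give nonnegative steps. By property 1, each block therefore increases $\Psi(p_1)$ by at least $\lambda(A-o(1))$ in conditional expectation. Since $\Psi(p_1)\le S+o(1)$ throughout,
$$E_QN\le\frac{S+o(1)}{\lambda A}.\tag{3}$$

After the prefix, each margin exceeds $\ell$ by at least $n'=n\min(z,1-z)-\ell$. By property 2 and Azuma's inequality, the probability that a margin ever triggers the stop is at most
$$\varepsilon_n=r\sum_{i\ge1}\exp\Big(-\frac{(n'+ci)^2}{8\ell^2i}\Big).$$
This bound is independent of $\lambda$ and tends to zero as $n\to\infty$. So the event $\mathcal E$ that we stop with $p_1\ge T$ has $Q(\mathcal E)\ge1-\varepsilon_n$. On $\mathcal E$, the automaton has converged to $\alpha_1$.

Within a block, the action probabilities are bounded away from zero and change by $O(\lambda)$. The conditional $\Pr'$-probability of any block is thus $1+O(\lambda)$ times its $\mu_y^{b,a}$-probability. By the chain rule, the divergence of $Q$ from $\Pr'$ on the stopped history is at most $C_n+(K+O(\lambda))E_QN$. The data-processing inequality gives
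$$Q(\mathcal E)\ln\frac1{\Pr'(\mathcal E)}\le C_n+(K+O(\lambda))E_QN+\ln2.$$
Use (3), let $\lambda\to0$, and then let $n\to\infty$. We obtain $\limsup\lambda\ln(1/\delta)\le SK/A$. Lemma 3 completes the proof. ∎

### C. Bounds for Every Scheme

We first apply Lemma 4 with independent records.

*Theorem 1:* For every $k\ge0$ and every environment as in Section II-A,
$$R_k\le\Big(\frac ab\Big)^k\frac{D(b,a)}r,\tag{4}$$
$$R_k\le D(a,b)+\frac{D(b,a)}r.\tag{5}$$
If the environment is flat and $k<r-1$, then also
$$R_k\le\Big(\frac ab\Big)^k\,\frac{-\ln(1-J(b,a)/r)}{1-k/(r-1)}.\tag{6}$$

*Proof:* Take $x\in(b,a]$, $z\in(b,x)$, and $\nu_y=\mu_y^{x,b}$ on blocks of length $\ell>k$. Each record has at least $x/a$ times its $\mu_y$-probability. Hence property 1 holds with $A=(\ell-k)(x/a)^k$. Property 2 holds because $x>z>b$ and the action probabilities are bounded below on $[1/r,T]$. Since $\alpha_2$ has probability at most $1/r$, property 3 holds with $K=\ell[D(x,b)+D(b,a)/r]$. Letting $\ell\to\infty$ gives
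$$R\le(a/x)^k\big[D(x,b)+D(b,a)/r\big].$$
Now $x\downarrow b$ gives (4), and $x=a$ gives (5).

For (6), put $p=(1-y)/(r-1)$ and $J=J(b,a)$. Keep the same response probabilities, but choose $\alpha_2$ with probability $p(1-J)/(1-pJ)$, and divide the other action probabilities by $1-pJ$. Property 2 still holds. In the divergence from $\mu_y^{b,a}$, the factor $1-J=e^{-D(b,a)}$ cancels the contribution of the responses of $\alpha_2$. The divergence per record is therefore at most
$$-\ln(1-J/r)+D(x,b).$$

In a flat environment, the windows containing $\alpha_j$ contribute the same amount to $v(y)$ for every $j\ne1$. A window contains at most $k$ different actions, so this amount is at most $kv(y)/(r-1)$. Every window without $\alpha_2$ has at least $(x/a)^k$ times its $\mu_y$-probability. We may thus take
$$A=(\ell-k)(x/a)^k\big(1-k/(r-1)\big).$$
Let $\ell\to\infty$ and $x\downarrow b$. ∎

At larger depths, (4) is no longer tight. A scheme can wait for very convincing windows, but such windows are rare even when the leader is correct. A misleading run then needs to supply only a few of them.

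*Theorem 2:* There is $C=C(a,b)$ such that, for every environment as in Section II-A, every $k\ge1$, and every $x\in[a,1]$,
$$R_k\le Ck\,e^{-kD(x,a)}\Big(1+\frac{e^{kD(x,b)}}r\Big).\tag{7}$$

*Proof:* By continuity we may assume $x<1$. Choose $b<z<b'<a$. Take $\ell=k$ and $\nu_y^0=\mu_y^{b',b}$, and put
$$\Lambda(w)=\frac{\mu_y(w)}{\nu^0_y(w)},\qquad \rho=e^{k[D(x,b')-D(x,a)]},$$
$$H=\{w:\Lambda(w)>\rho\},\qquad h=\mu_y(H).$$
Define the increasing affine function
$$\psi(u)=u\ln\frac a{b'}+(1-u)\ln\frac{1-a}{1-b'}.$$
Then $\ln\rho=k\psi(x)\ge k\psi(a)>0$. A record of $\alpha_1$ with reward indicator $X$ contributes $\psi(X)$ to $\ln\Lambda$. Other records contribute zero.

Let $X$ be Bernoulli with mean $a$. Jensen's inequality gives $Ee^{\theta\psi(X)}\ge1$ for $\theta\ge0$. Hence $E_{\mu_y}\Lambda^\theta\le(Ee^{\theta\psi(X)})^k$, and
$$h\le\inf_{\theta\ge0}\big(Ee^{\theta(\psi(X)-\psi(x))}\big)^k=e^{-kD(x,a)}.\tag{8}$$

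We apply Lemma 4 to the probability law
$$\nu_y=\Big(1-\frac h{2\rho}\Big)\nu_y^0+\frac1{2\rho}\,\mu_y\mathbf 1_H .$$
Both on and off $H$ we have $\nu_y\ge\mu_y/(2\rho)$. So property 1 holds with $A=1/(2\rho)$.

The first component has weight at least $1/2$ and gives every margin a positive drift, uniformly in $y$. For the second component, condition on the actions in the window. Then $H$ is an increasing event in the number of rewards of $\alpha_1$, and it is independent of the other responses. Conditioning on $H$ therefore cannot lower the mean reward of $\alpha_1$, and it leaves the other means unchanged. This component gives nonnegative drifts, so property 2 holds.

For one record, $\ln(\mu_y/\mu_y^{b,a})\le c_0:=\ln\frac{a(1-b)}{b(1-a)}$. Convexity of the divergence gives
$$\mathrm{KL}(\nu_y\|\mu_y^{b,a})\le k\Big[D(b',b)+\frac{D(b,a)}r\Big]+\frac h{2\rho}\Big(\ln\frac1h+kc_0\Big),$$
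where the last term is zero if $h=0$. The function $h\mapsto h(\ln(1/h)+1+kc_0)$ is increasing on $[0,1]$, and $D(x,a)\le\ln(1/a)$. By (8) and Lemma 4,
$$R\le2\rho k\Big[D(b',b)+\frac{D(b,a)}r\Big]+e^{-kD(x,a)}\Big(k\ln\frac1a+1+kc_0\Big).$$
Letting $b'\downarrow b$ proves (7). ∎

## IV. New Algorithms

### A. The Windowed Pursuit (WP) Algorithm

The algorithm moves quickly, except when the leader's probability lies in a narrow interval. There it advances only after a window that speaks for the leader. A floor keeps the other actions in use.

A *gate* is a nonempty set $B$ of response patterns of length $k$ that is closed under changing a penalty to a reward. Put $G(m,w)=1$ if all actions in $w$ are $\alpha_m$ and the responses form a pattern in $B$. Otherwise put $G(m,w)=0$. For $k=0$ we have $G=1$.

**ALGORITHM WP**

**Parameters**

- $B$: the gate.
- $y,\varepsilon$: numbers with $\varepsilon>0$ and $1/r+3\varepsilon<y\le T$. They define the slow interval $I_0=[y-2\varepsilon,y-\varepsilon]$.
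- $L>0$: the gain outside $I_0$.
- $\lambda$: the learning parameter, with $\lambda(1+L)\le(1-T)/r$.

**Method**

**Initialize** as in Section II-A.

**Repeat**

Step 1) Draw an action from $\mathbf P(t)$, observe the response, and let $m=m(t)$.

Step 2) With $\varphi=(1-\max\{p_m,y\})/r$, apply (1) with
$$g=G(m,w(t))+L\operatorname{dist}(p_m,I_0),\qquad q_j=\frac{(p_j-\varphi)_+}{\sum_{i\ne m}(p_i-\varphi)_+}.$$

Step 3) Update the estimate of the chosen action.

**End Repeat**

**END ALGORITHM WP**

The denominator of $q_j$ is at least $(1-p_m)/r$, so WP satisfies Definition 1. Before $\tau$, this denominator is also at least $\lambda g$. An update therefore removes at most $(p_j-\varphi)_+$ from $p_j$. This has two consequences up to time $\tau$:

- All probabilities are at least $(1-T)/r$.
- As long as no inferior action has had probability above $y$, we have $p_1\ge(1-y)/r$.

### B. The Speed of WP

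Let $\pi(x)$ be the probability that $k$ independent responses, each a reward with probability $x$, form a pattern in $B$.

To describe what an inferior action can achieve, consider $M$ independent symbols. Each is *blank*, *penalty* or *reward*, with probabilities $1-y$, $y(1-b)$ and $yb$. Call a run of $k$ consecutive symbols *open* if it has no blank and belongs to $B$. Let $F_M$ count the open runs, with $F_M=M$ when $k=0$. We call a pair $\theta,\Gamma>0$ *admissible* if
$$Ee^{\theta F_M}\le e^{\Gamma M}\quad\text{for all }M.$$

*Theorem 3:* Let $B$ be a gate, let $1/r<y\le T$, and let $(\theta,\Gamma)$ be admissible. For $z\in(b,a)$, put
$$\eta=\min\Big\{yJ(z,b),\ \frac{(1-y)J(z,a)}r\Big\}.$$
Then the supremum of the speeds of WP over $\varepsilon$ and $L$, and hence also $R_k$, is at least
$$y^k\pi(a)\,\frac{\theta\eta}{\Gamma+\eta}.\tag{9}$$

*Proof:* We first bound the time. For WP,
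$$v(u)=u^k\pi(a)+L\operatorname{dist}(u,I_0).$$
Define $X_t$ as in Lemma 3. On $\{t<\tau\}$, the conditional probability given $\mathcal F_t$ that $G(1,w(t+k))=1$ is $p_1(t)^k\pi(a)+O(\lambda)$. This holds whatever the other coordinates are. Hence $E[X_{t+k}\mid\mathcal F_t]=1+o(1)$.

The increment of $\Psi(p_1(t))$ is $\lambda X_t+o(\lambda)$ when $m(t)=1$, and $O(\lambda)$ otherwise. Summing (2) with the floor $(1-T)/r$ shows that the expected number of times $t<\tau$ with $m(t)\ne1$ is $O(1)$. Apply Lemma 2 to $\sigma=\min(\tau,t_2)$. Uniformly in $t_2$,
$$S+o(1)\ge E\Psi(p_1(\sigma))\ge\lambda(1-o(1))E\sigma-O(\lambda).$$
Letting $t_2\to\infty$ gives $\limsup\lambda E\tau\le S$. By dominated convergence,
$$\lim_{L\to\infty}S=\int_{I_0}\frac{du}{u^k\pi(a)}\le\frac{\varepsilon}{(y-2\varepsilon)^k\pi(a)}.\tag{10}$$

We next bound the error. Let $\zeta$ be the first time at which an inferior action has probability above $y-\varepsilon$. An error implies $\zeta\le\tau<\infty$. Fix $j\ne1$, and suppose that $\alpha_j$ is this action.

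On its last entry into $I_0$ from below before $\zeta$, the probability $p_j$ overshoots by at most $\lambda(1+L)$. Inside $I_0$ it can rise only by $\lambda$, and only when $G(j,w(t))=1$. So before $\zeta$ there are at least
$$n=\varepsilon/\lambda-(1+L)$$
times with $p_j(t)\in I_0$ and $G(j,w(t))=1$. For small $\lambda$, the value $p_j$ lies in $I=[y-3\varepsilon,y]$ throughout each of these windows.

List the times $t<\tau$ at which $p_j(t)\in I$. At each listed time, write the response if $\alpha_j$ is chosen, and write a blank otherwise. Pad a finite list with blanks. Given the past, a symbol is nonblank with probability at most $y$, and is a reward with probability at most $yb$. The list can therefore be coupled below the independent sequence defining $F_M$, in the order blank $<$ penalty $<$ reward. The number of open runs is increasing in this order.

For an integer $M$, there are two cases.

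*Case 1: At most $M$ listed times precede $\zeta$.* Then the first $M$ symbols contain at least $n$ open runs. This has probability at most $e^{\Gamma M-\theta n}$.

*Case 2: More than $M$ listed times precede $\zeta$.* Then
$$\sum_{s<\zeta-1}p_j(s)\ge M(y-3\varepsilon),\qquad\sum_{s<\zeta-1}p_1(s)\ge M(1-y)/r.$$
Also $m(\zeta-1)=j$, so either $\hat d_j(\zeta-1)\ge z$ or $\hat d_1(\zeta-1)\le z$. By Lemma 1 and $J(z,d_j)\ge J(z,b)$, this case has probability at most $2e^{-\eta_\varepsilon M}$, where
$$\eta_\varepsilon=\min\{(y-3\varepsilon)J(z,b),\ (1-y)J(z,a)/r\}.$$

Choose $M=\lfloor\theta n/(\Gamma+\eta_\varepsilon)\rfloor$ and sum over $j$. Then $\delta\le3re^{-\eta_\varepsilon M}$, so
$$\liminf_{\lambda\to0}\lambda\ln\frac1\delta\ge\frac{\varepsilon\theta\eta_\varepsilon}{\Gamma+\eta_\varepsilon}.$$
This bound does not depend on $L$. Divide by $S$, apply (10), and let $\varepsilon\to0$. ∎

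### C. Admissible Pairs

The first estimate below applies to every gate. The second uses a gate that inspects every suffix of the window, so that overlapping open runs force a long stretch with a high reward frequency.

*Lemma 5:*

(a) For every gate and every $\theta>0$, the pair $(\theta,\Gamma)$ with $\Gamma=y^k\pi(b)\,\theta e^{k\theta}$ is admissible.

(b) Let $k\ge1$. Let $B$ consist of the patterns in which, for every $i\le k$, the last $i$ responses contain at least $ai-k^{2/3}$ rewards. Then $\pi(a)\ge1-k^{-1/3}/4$. Suppose that $x_k=a-2k^{-1/3}>b$ and $0<\theta<D_k:=D(x_k,b)$. Then $(\theta,\Gamma)$ is admissible with
$$\Gamma=\frac{e^{\theta-kD_k}}{1-e^{\theta-D_k}}.$$

*Proof:* (a) The case $k=0$ is immediate. Otherwise, group the runs by their starting positions modulo $k$. Each group has at most $M/k$ disjoint runs, each open independently with probability $y^k\pi(b)$. Hölder's inequality over the $k$ groups gives
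$$Ee^{\theta F_M}\le\exp\big((M/k)\,y^k\pi(b)(e^{k\theta}-1)\big)\le e^{\Gamma M}.$$

(b) The bound on $\pi(a)$ is Kolmogorov's inequality, applied to the responses read backward.

Split the union of the open runs into maximal intervals. An interval of length $\ell\ge k$ contains at most $\ell-k+1$ open runs. A minimal cover of it by open runs covers each position at most twice, and so has at most $2\ell/k$ members. Take these members from left to right. The new part of each one is a suffix of that run, and these parts partition the interval. The interval therefore contains at least
$$a\ell-(2\ell/k)k^{2/3}=x_k\ell$$
rewards. For a fixed interval, this has probability at most $e^{-\ell D_k}$ by the Chernoff bound.

Disjoint intervals are independent. Summing over all families of disjoint intervals, each of length at least $k$, we obtain
$$Ee^{\theta F_M}\le\Big(1+\sum_{\ell\ge k}e^{\theta(\ell-k+1)-\ell D_k}\Big)^M=(1+\Gamma)^M\le e^{\Gamma M}.\qquad∎$$

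## V. Comparison of the Bounds

We now let the number of actions grow, and $o(1)$ refers to $r\to\infty$. Put
$$\kappa_1=\frac1{\ln(1/b)},\qquad\kappa_2=\frac1{D(a,b)},$$
so that $\kappa_1<\kappa_2$. For $\kappa_1\le\kappa\le\kappa_2$, let $x_\kappa\in[a,1]$ solve $\kappa D(x_\kappa,b)=1$. Define
$$\gamma(\kappa)=\begin{cases}1-\kappa\ln(a/b),&0\le\kappa\le\kappa_1,\\[2pt] \kappa D(x_\kappa,a),&\kappa_1\le\kappa\le\kappa_2.\end{cases}$$
This function is continuous, and it vanishes only at $\kappa_2$.

*Theorem 4:* Fix $0<b<a<1$. For each $r$, take any environment as in Section II-A. Let $k=k(r)$ satisfy $k/\ln r\to\kappa\in[0,\infty]$.

(i) If $\kappa=0$, then
$$\big(J(b,a)-o(1)\big)\frac{(a/b)^k}r\le R_k\le D(b,a)\frac{(a/b)^k}r.$$
In flat environments, $R_k\sim J(b,a)(a/b)^k/r$.

(ii) If $0<\kappa\le\kappa_2$, then $R_k=r^{-\gamma(\kappa)+o(1)}$.

(iii) If $\kappa>\kappa_2$, then $R_k\to D(a,b)$.

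The upper bounds on the speed hold for every threshold $T$. WP attains the lower bound in (i) with any $T$, and those in (ii) and (iii) with any $T\ge1-k^{-2}$.

*Proof:* (i) The upper bounds are (4) and (6). For the lower bound, let $B$ contain only the pattern of $k$ rewards. Fix $y\in(0,1/2)$, $z\in(b,a)$ and $\xi>0$, and take $\theta=\xi/(k+1)$. For large $r$ we have $\eta=(1-y)J(z,a)/r$. Lemma 5(a) gives $\Gamma=(yb)^k\theta e^{k\theta}=r^{-o(1)}$, so $\eta=o(\Gamma)$. By (9),
$$R_k\ge(1-o(1))\,e^{-\xi}(a/b)^k\,\frac{(1-y)J(z,a)}r.$$
Now let $y\downarrow0$, $\xi\downarrow0$ and $z\downarrow b$.

For the remaining parts, take $y=1-k^{-2}$ and $z=(a+b)/2$. Then $y^k\to1$, and $\eta=J(z,a)/(k^2r)$ for large $r$.

(ii) The upper bound follows from (4) if $\kappa\le\kappa_1$, and from (7) with $x=x_\kappa$ otherwise. For the lower bound, put $x=1$ in the first case and $x=x_\kappa$ in the second. Let $B$ consist of the patterns with at least $xk$ rewards. The standard binomial tail estimates give
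$$\pi(a)=r^{-\kappa D(x,a)+o(1)},\qquad\pi(b)=r^{-\kappa D(x,b)+o(1)}.$$
Use Lemma 5(a) with $\theta=1/k$. Since $\kappa D(x,b)\le1$, we have $\Gamma+\eta=r^{-\kappa D(x,b)+o(1)}$. Thus (9) equals
$$r^{-1+\kappa[D(x,b)-D(x,a)]+o(1)}=r^{-\gamma(\kappa)+o(1)}.$$

(iii) The upper bound is (5). For the lower bound, fix $0<\theta<D(a,b)$ and use Lemma 5(b). Then $\pi(a)\to1$ and $D_k\to D(a,b)$. Since $\kappa D(a,b)>1$,
$$\Gamma/\eta=O\big(k^2re^{-kD_k}\big)\to0.$$
Hence (9) tends to $\theta$. Let $\theta\uparrow D(a,b)$. ∎

In flat environments, the limit in (iii) cannot be improved by abandoning pursuit. Consider any label-symmetric algorithm that stops almost surely in every environment, and let $\tau$ now count all its samples. Lemma 1 of [10] states that, for two environments $\mathbf d,\mathbf d'$ and any event $\mathcal E$ determined at the stopping time,
$$\sum_iE_{\mathbf d}[Z_i(\tau)]\,D(d_i,d_i')\ge D\big(\Pr\nolimits_{\mathbf d}(\mathcal E),\Pr\nolimits_{\mathbf d'}(\mathcal E)\big).$$
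Let $\mathbf d'$ exchange the first two actions, and let $\mathcal E$ be the selection of $\alpha_1$. For $\delta<1/2$, the right side is at least $D(1-\delta,\delta)$, which is asymptotic to $\ln(1/\delta)$ as $\delta\to0$. By symmetry, $EZ_2(\tau)\le E\tau/(r-1)$. The speed is therefore at most $D(a,b)+D(b,a)/(r-1)$.

Table I evaluates (4) in the ten-action benchmarks of [3]. For reference, it also gives the ratios of mean convergence times reported there for 750 experiments. Those ratios concern particular schemes at a fixed accuracy, so our theorems do not predict them, although they are close to $a/b$.

**TABLE I.** Lower bounds on the iterations per unit of $\ln(1/\delta)$, as $\lambda\to0$, rounded down

| Environment | $a$ | $b$ | Depth 0 | Depth 1 | $a/b$ | $\mathrm{DP_{RP}}/\mathrm{DP_{RI}}$ in [3] |
|---|---|---|---|---|---|---|
| $E_A$ | 0.70 | 0.50 | 114 | 81 | 1.40 | 1.50 |
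| $E_B$ | 0.84 | 0.76 | 470 | 425 | 1.11 | 1.20 |
| $E_C$ | 0.30 | 0.21 | 484 | 338 | 1.43 | 1.34 |

## VI. Conclusion

Within the family of Definition 1, and for fixed $a$ and $b$, a fixed number of recent responses changes the optimal cost of pursuit only by a constant factor. In flat environments with many actions, that factor is $(a/b)^k$. Removing the dependence on $r$ requires a depth of $\ln r/D(a,b)$, and this threshold is sharp to first order.

These results have three restrictions. First, they concern high accuracy, since $\lambda\to0$ is taken before $r\to\infty$. At a fixed accuracy, every label-symmetric algorithm needs order $r$ samples in a flat environment [12]. Second, the gates used for $\kappa>\kappa_1$ are tuned to the environment. Third, the lower bounds assume that the scheme never moves away from its leader and uses the estimates only to name that leader.

The exact constant in Theorem 4(i) for nonflat environments remains open. So does the best speed of a deep scheme that must work without knowledge of $a$ and $b$.
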